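# A Short Convergence Proof for an Augmented Lagrangian Method with Primitive Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit MIX-ALM, the augmented Lagrangian method of Cristofari, Di Pillo, Liuzzi and Lucidi for mixed-integer nonlinear problems. Under the original assumptions, namely bounded variables and functions that are twice continuously differentiable in the continuous variables, we give a short, self-contained proof of its two convergence theorems. The proof uses the augmented Lagrangian multiplied by the penalty parameter, which remains well defined when that parameter is zero. Each block of variables then satisfies one limiting relation, whether or not the parameter vanishes. No earlier convergence result is invoked.

**Keywords** MINLP · Augmented Lagrangian methods · Primitive directions · Global convergence

**Mathematics Subject Classification** 90C11 · 90C30

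## 1 Introduction

In this paper, we simplify the convergence theory of the Mixed-integer Augmented Lagrangian Method (MIX-ALM) of Cristofari, Di Pillo, Liuzzi and Lucidi [5]. The method addresses the problem

$$
\min\ f(x,z)\quad\text{s.t.}\quad h(x,z)=0,\quad x\in X,\quad z\in\mathcal Z, \tag{1}
$$

where $h=(h_1,\dots,h_p)^T$, $X=[l,u]\subset\mathbb R^{n_x}$ and $\mathcal Z=[a,b]\cap\mathbb Z^{n_z}$, with finite bounds $l<u$ and integer bounds $a<b$. Throughout, as in [5], $f(\cdot,z)$ and $h(\cdot,z)$ are twice continuously differentiable on a neighborhood of $X$ for each $z\in\mathcal Z$. The feasible set, denoted by $\mathcal F$, may be empty.

MIX-ALM moves $x$ as in the primal-dual method of [4], which adds Newton steps to ALGENCAN [1–3], and it moves $z$ along the primitive directions of [8]. The main result [5, Theorem 3.2] concerns limit points along the iterations where the integer search fails. If the penalty parameter stays away from zero, these points are feasible and locally optimal in $z$. If it vanishes, they are stationary in $x$ and locally optimal in $z$ for the constraint violation. This result rests on [5, Theorem 3.1], which deals with the continuous variables. We prove both theorems in full and keep their numbering.

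The only proof known to us is spread over several papers. In [5], a proposition and a corollary show that the integer search fails infinitely often. Two separate limit arguments then treat the two behaviors of the penalty parameter. The assertions about $x$ are taken from three results in [4], which are stated for the continuous algorithm. In the arXiv version of [4] (Propositions 3 and 4, Lemma 1 and Theorem 1), they require:

- estimates on the multiplier functions that define the active sets;
- a three-case analysis of each coordinate, to obtain stationarity for the constraint violation;
- a construction of approximate bound multipliers over four classes of indices;
- a final appeal to a convergence proof for ALGENCAN.

Two observations shorten this chain. First, both kinds of continuous step supply a vector in one fixed cone, the normal cone to $X$ at the limit point. This makes the first three items unnecessary and reduces the fourth to one paragraph. Second, the function $\Phi=\|h\|^2+\epsilon L$, where $L$ is the Lagrangian and $\epsilon$ the penalty parameter, is continuous up to $\epsilon=0$, together with its gradient in $x$. We can therefore pass to the limit first, and only afterwards ask whether $\epsilon$ has become zero.

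Our contribution is this shorter route, and its ingredients have precedents. Multiplication by $\epsilon$ is used in [4, 5] for the case $\epsilon\to0$. Geißler et al. [7] similarly normalize a penalty function to obtain blockwise minimizers of an infeasibility measure. Normal cones are a standard tool for augmented Lagrangian methods (see, e.g., [6]). The bound on the Newton residual comes from [4], and the one-step descent inequality comes from [5, Proposition 3.1]. The treatment of the constraint qualification is the classical one (see [1, 3, 9]). All these steps are proved below. Beyond elementary analysis, we quote only Carathéodory's theorem for cones.

The remainder of this section fixes notation and definitions. Section 2 recalls the algorithm, Section 3 contains the proofs, and Section 4 concludes.

### 1.1 Notation

Superscripts $k$ index iterations, while subscripts select components or subvectors. The Euclidean norm is $\|\cdot\|$, the projection onto $X$ is $\mathcal P$, and $e_i$ is the $i$th coordinate vector. The columns of $\nabla_xh$ are the gradients $\nabla_xh_t$.

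The normal cone to $X$ at $x\in X$ is

$$
C(x):=\{v\in\mathbb R^{n_x}:\ v_i\le0\text{ if }x_i<u_i,\ \ v_i\ge0\text{ if }x_i>l_i\}.
$$

It is closed, and it is generated by the vectors $-e_i$ with $x_i=l_i$ and $e_j$ with $x_j=u_j$. Since $\mathcal P$ clips each coordinate, and strict inequalities persist under small perturbations, we have

$$
w-\mathcal P(w)\in C(\mathcal P(w))\ \text{ for all }w,\qquad C(y)\subseteq C(x)\ \text{ for all }y\in X\text{ near }x. \tag{2}
$$

### 1.2 Definitions

The following notions are those of [5].

**Definition 1.1** *(Integer neighborhood)* A nonzero integer vector is *primitive* if its entries have greatest common divisor 1. For $z\in\mathcal Z$, let $D(z)$ be the set of primitive $d$ with $z+d\in\mathcal Z$, and let $\mathcal B^z(z):=\{z\}\cup(z+D(z))$. A point $z^*\in S\subseteq\mathcal Z$ is a *local minimum point* of a function on $S$ if it minimizes that function on $S\cap\mathcal B^z(z^*)$.

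**Definition 1.2** *(Lagrangian functions)* For $\mu\in\mathbb R^p$ and $\epsilon>0$,

$$
L(x,z,\mu):=f(x,z)+\mu^Th(x,z),\qquad L_a(x,z,\mu;\epsilon):=L(x,z,\mu)+\frac1\epsilon\|h(x,z)\|^2.
$$

**Definition 1.3** *(KKT points)* A point $(x,z)$ is a *KKT point with respect to $x$* if it is feasible and $-\nabla_xL(x,z,\mu)\in C(x)$ for some $\mu\in\mathbb R^p$. A point $x\in X$ is a *KKT point* of $\min_X\varphi$ if $-\nabla\varphi(x)\in C(x)$.

Written componentwise, these inclusions are the usual sign conditions on the gradient.

## 2 The MIX-ALM Algorithm

In this section, we recall [5, Algorithm 1]. Its data are constants $\beta,\eta,\theta\in(0,1)$, tolerances $\tau^k\searrow0$ and a bounded multiplier box $Y=[\bar\mu_{\min},\bar\mu_{\max}]^p$. It starts from $(x^0,z^0,\bar\mu^0)\in X\times\mathcal Z\times Y$ and $\Delta^0,\epsilon^0,\xi^0>0$. For $k=0,1,\dots$, it performs the three updates below. We write $h^k$ and $L^k$, and likewise their derivatives, for evaluations at $(x^k,z^k,\bar\mu^k)$.

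### 2.1 The Continuous Update

The active bounds are estimated by

$$
\mathcal L^k=\{i:\nabla_{x_i}L^k>0,\ x_i^k\le l_i+\nu\sigma_i^k\},\qquad
\mathcal U^k=\{i:\nabla_{x_i}L^k<0,\ x_i^k\ge u_i-\nu\rho_i^k\}. \tag{3}
$$

The quantities $\nu,\sigma^k,\rho^k$ are specified in [5, Section 2.1]. Their values play no role here, since only the signs in (3) are used.

Let $\mathcal A^k=\mathcal L^k\cup\mathcal U^k$, and let $\mathcal N^k$ be its complement. The method tries to find a solution $d^k=(d_x^k,d_\mu^k)$ of

$$
\begin{pmatrix}\nabla^2_{\mathcal N^k}L^k&\nabla_{\mathcal N^k}h^k\\(\nabla_{\mathcal N^k}h^k)^T&0\end{pmatrix}d^k
=-\begin{pmatrix}\nabla_{\mathcal N^k}L^k\\h^k\end{pmatrix}, \tag{4}
$$

where derivatives are taken with respect to $x_{\mathcal N^k}$. The trial point $\tilde x^k$ equals $l$ on $\mathcal L^k$ and $u$ on $\mathcal U^k$. On $\mathcal N^k$, it is the projection of $x^k_{\mathcal N^k}+d_x^k$ onto $[l_{\mathcal N^k},u_{\mathcal N^k}]$.

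The trial point is *accepted* if $d^k$ has been found, the inequality

$$
L_a(x,z^k,\bar\mu^k;\epsilon^k)\le L_a(x^k,z^k,\bar\mu^k;\epsilon^k) \tag{5}
$$

holds for $x=\tilde x^k$, and

$$
\|(d^k,(\tilde x^k-x^k)_{\mathcal A^k})\|\le\Delta^k. \tag{6}
$$

In that case, $x^{k+1}=\tilde x^k$, $\mu^{k+1}=\bar\mu^k+d^k_\mu$ and $\Delta^{k+1}=\beta\Delta^k$.

Otherwise, $x^{k+1}$ is any point of $X$ that satisfies (5) and

$$
\|x^{k+1}-\mathcal P(x^{k+1}-\nabla_xL_a(x^{k+1},z^k,\bar\mu^k;\epsilon^k))\|_\infty\le\tau^k. \tag{7}
$$

Then $\mu^{k+1}=\bar\mu^k+(2/\epsilon^k)h(x^{k+1},z^k)$ and $\Delta^{k+1}=\Delta^k$.

### 2.2 The Integer Update

If some $d\in D(z^k)$ satisfies

$$
L_a(x^{k+1},z^k+d,\bar\mu^k;\epsilon^k)\le L_a(x^{k+1},z^k,\bar\mu^k;\epsilon^k)-\xi^k/\epsilon^k, \tag{8}
$$

then $z^{k+1}=z^k+d$ and $\xi^{k+1}=\xi^k$. Otherwise the search fails, and $z^{k+1}=z^k$, $\xi^{k+1}=\beta\xi^k$. Since primitive vectors are nonzero, the set of iterations where the search fails is

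$$
H:=\{k:z^{k+1}=z^k\}.
$$

### 2.3 The Penalty and Multiplier Updates

The method sets $\epsilon^{k+1}=\epsilon^k$ if

$$
\|h^{k+1}\|_\infty\le\eta\|h^k\|_\infty\quad\text{and}\quad z^{k+1}=z^k, \tag{9}
$$

and $\epsilon^{k+1}=\theta\epsilon^k$ otherwise. Finally, $\bar\mu^{k+1}$ is the projection of $\mu^{k+1}$ onto $Y$.

## 3 Convergence Results

In this section, we treat first the continuous variables and then the integer ones. One assertion needs the Constant Positive Linear Dependence condition [9], in the form used in [5].

**Definition 3.1** *(CPLD)* Let $(x,z)\in\mathcal F$, and consider the vectors

$$
\nabla_xh_t(y,z)\ \ (1\le t\le p),\qquad -e_i\ \ (x_i=l_i),\qquad e_j\ \ (x_j=u_j).
$$

The point $(x,z)$ satisfies CPLD if every subfamily has the following property. If a nontrivial linear combination of its members vanishes at $y=x$, with nonnegative coefficients on the vectors $-e_i$ and $e_j$, then the subfamily is linearly dependent for all $y$ near $x$.

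The sequence $\{\epsilon^k\}$ is nonincreasing, so it has a limit $\epsilon^*\ge0$. We study infinite index sets $K$ such that

$$
\lim_{k\in K}x^{k+1}=x^*,\qquad\lim_{k\in K}z^k=z^*. \tag{10}
$$

By compactness, every infinite index set contains such a $K$. Passing to an infinite subset of $K$, which does not change $(x^*,z^*)$, we can also arrange that

$$
z^k=z^*\ \text{ for all }k\in K,\qquad\lim_{k\in K}\bar\mu^k=\mu^*. \tag{11}
$$

Define

$$
\Phi^k(x,z):=\|h(x,z)\|^2+\epsilon^kL(x,z,\bar\mu^k),\qquad
\Phi^*(x,z):=\|h(x,z)\|^2+\epsilon^*L(x,z,\mu^*).
$$

Thus $\Phi^k=\epsilon^kL_a(\cdot,\cdot,\bar\mu^k;\epsilon^k)$. By continuity, $\Phi^k(x^{k+1},z)\to\Phi^*(x^*,z)$ along $K$ for every $z\in\mathcal Z$, and the same holds for the gradients in $x$.

**Theorem 3.1** *For every sequence generated by MIX-ALM on Problem (1), an infinite set $K$ satisfying (10) exists. For every such $K$:*

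*(a) if $\epsilon^*>0$, then $(x^*,z^*)$ is feasible and is a KKT point with respect to $x$;*

*(b) if $\tilde x^k$ is accepted for infinitely many $k\in K$, then $(x^*,z^*)$ is a KKT point with respect to $x$;*

*(c) in all cases, $x^*$ is a KKT point of $\min_{x\in X}\|h(x,z^*)\|^2$;*

*(d) if $(x^*,z^*)$ is feasible and satisfies CPLD, then it is a KKT point with respect to $x$.*

*Proof* Existence was noted above. All limits are taken along $K$.

*Newton steps.* Suppose that $\tilde x^k$ is accepted for infinitely many $k\in K$. Keep only these indices and arrange (11). Each acceptance multiplies $\Delta^k$ by $\beta$, so $\Delta^k\to0$. By (6) and the nonexpansiveness of projections, $d^k\to0$ and $\|x^{k+1}-x^k\|\le\Delta^k$, whence $x^k\to x^*$. The matrices in (4) are bounded, because $X\times\mathcal Z\times Y$ is compact. Therefore

$$
h(x^*,z^*)=0,\qquad\|\nabla_{\mathcal N^k}L^k\|\to0.
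$$

Let $v^k$ be $-\nabla_xL^k$ with the entries in $\mathcal N^k$ replaced by zero, so that $v^k\to-\nabla_xL(x^*,z^*,\mu^*)$. The signs in (3) and the definition of $\tilde x^k$ give $v^k\in C(x^{k+1})$. By (2), $v^k$ lies in the closed cone $C(x^*)$ for large $k$. Hence $(x^*,z^*)$ is a KKT point with respect to $x$. Since $\nabla_x\|h\|^2$ vanishes at a feasible point, all four conclusions hold.

*Augmented Lagrangian steps.* In the remaining case, (b) is vacuous, and we may assume (11) and that (7) holds for all $k\in K$. Put

$$
g^k:=\nabla_xL_a(x^{k+1},z^*,\bar\mu^k;\epsilon^k),\qquad y^k:=\mathcal P(x^{k+1}-g^k),\qquad v^k:=x^{k+1}-g^k-y^k.
$$

By (7), $x^{k+1}-y^k\to0$, so $y^k\to x^*$. With (2), this gives

$$
g^k+v^k\to0,\qquad v^k\in C(y^k)\subseteq C(x^*)\ \text{ for large }k. \tag{12}
$$

Multiply by $\epsilon^k$. Since $\epsilon^kg^k=\nabla_x\Phi^k(x^{k+1},z^*)$ and $C(x^*)$ is a closed cone, we obtain

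$$
-\nabla_x\Phi^*(x^*,z^*)\in C(x^*). \tag{13}
$$

If $\epsilon^*=0$, this is (c). If $\epsilon^*>0$, then (9) holds at all sufficiently late iterations, so $h(x^{k+1},z^k)=h^{k+1}\to0$. Thus $h(x^*,z^*)=0$, which gives (c). Moreover, (13) now reads $-\epsilon^*\nabla_xL(x^*,z^*,\mu^*)\in C(x^*)$, which gives (a).

It remains to prove (d). Since $g^k=\nabla_xL(x^{k+1},z^*,\mu^{k+1})$, relation (12) says that

$$
\nabla_xh(x^{k+1},z^*)\mu^{k+1}+v^k\to-\nabla_xf(x^*,z^*).
$$

For large $k$, the left side is a nonnegative combination of the vectors $\pm\nabla_xh_t(x^{k+1},z^*)$ and the generators of $C(x^*)$. Carathéodory's theorem [10, Chapter 7] states that a nonnegative combination of finitely many vectors is also a nonnegative combination of a linearly independent selection of them. There are finitely many selections, so we may assume that the same one serves for all $k\in K$. It contains at most one vector from each pair $\pm\nabla_xh_t$.

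If the selection is empty, then $\nabla_xf(x^*,z^*)=0$ and we are done. Otherwise, let $A(x)$ have the selected vectors, evaluated at $x$, as its columns. Then

$$
A(x^{k+1})w^k\to-\nabla_xf(x^*,z^*)\quad\text{for some }w^k\ge0.
$$

If $\|w^k\|\to\infty$, a limit point $w$ of $w^k/\|w^k\|$ satisfies $w\ge0$, $w\ne0$ and $A(x^*)w=0$. CPLD then makes the columns of $A(x^{k+1})$ dependent for large $k$, a contradiction. So $\{w^k\}$ has a limit point $w^*\ge0$, and $A(x^*)w^*=-\nabla_xf(x^*,z^*)$. Together with feasibility, this is the KKT condition. □

We now turn to the main theorem. Its proof uses only item (c) and the feasibility assertion in item (a) above.

**Theorem 3.2** *For every sequence generated by MIX-ALM on Problem (1), the set $H$ is infinite, $\xi^k\to0$, and an infinite set $K\subseteq H$ satisfying (10) exists. For every such $K$:*

*(a) if $\epsilon^*>0$, then $(x^*,z^*)$ is feasible and $z^*$ is a local minimum point of $f(x^*,\cdot)$ on $\{z\in\mathcal Z:(x^*,z)\in\mathcal F\}$;*

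*(b) if $\epsilon^*=0$, then $x^*$ is a KKT point of $\min_{x\in X}\|h(x,z^*)\|^2$ and $z^*$ is a local minimum point of $\|h(x^*,\cdot)\|^2$ on $\mathcal Z$.*

*Proof* Let $M$ be the maximum of $|L|$ on $X\times\mathcal Z\times Y$. For $k\notin H$, (5) and (8) give $\Phi^k(x^{k+1},z^{k+1})\le\Phi^k(x^k,z^k)-\xi^k$, and hence

$$
\xi^k\le\|h^k\|^2-\|h^{k+1}\|^2+2M\epsilon^k.
$$

Suppose that $k,\dots,k+m-1$ all lie outside $H$. Each of these iterations leaves $\xi$ unchanged and multiplies $\epsilon$ by $\theta$. Summing over them yields

$$
m\,\xi^k\le\|h^k\|^2+\frac{2M\epsilon^k}{1-\theta}. \tag{14}
$$

Every such run is therefore finite. So $H$ is infinite, $\xi^k\to0$, and $K$ exists by compactness.

Take any such $K$ and arrange (11). For $k\in K$, no direction satisfies (8), so $\Phi^k(x^{k+1},z^*)<\Phi^k(x^{k+1},z)+\xi^k$ for all $z\in\mathcal B^z(z^*)$. In the limit,

$$
\Phi^*(x^*,z^*)\le\Phi^*(x^*,z)\qquad\text{for all }z\in\mathcal B^z(z^*). \tag{15}
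$$

If $\epsilon^*>0$, then $(x^*,z^*)\in\mathcal F$ by Theorem 3.1(a), and $\Phi^*=\epsilon^*f$ on $\mathcal F$, so (15) gives (a). If $\epsilon^*=0$, then $\Phi^*=\|h\|^2$, so (15) and Theorem 3.1(c) give (b). □

**Remark 3.1** These statements contain Theorems 3.1 and 3.2 of [5], as well as Proposition 3.1 and Corollary 3.1 there. The case restriction in [5, Theorem 3.1(c)] and the hypothesis on Newton steps in [5, Theorem 3.2(b)] are not needed. In addition, Theorem 3.1(a) gives the KKT property without a constraint qualification, as is familiar for continuous problems, whereas [5] states only feasibility.

**Remark 3.2** In Theorem 3.1(b), "accepted" means that the algorithm actually takes the Newton step. The parenthetical explanation in [5, Theorem 3.1(b)] mentions only test (6), but test (5) must be understood as well.

To see this, take $X=[0,1]\times[-1,1]$, $f=x_1x_2+x_2^2/2$ and $h=x_1+1$, with $x^0=0$, $\bar\mu^0=\bar\mu_{\max}=0$ and $\Delta^0=2$. At $x^k=0$ and $\bar\mu^k=0$, system (4) gives $d^k=(-1,1,-1)$, which satisfies (6). The trial point $(0,1)$ violates (5). The choice $x^{k+1}=0$ satisfies (5) and (7), and leads to $\bar\mu^{k+1}=0$ and $\Delta^{k+1}=2$. Thus (6) holds at every iteration, although the limit is infeasible.

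## 4 Conclusions

We have proved the two convergence theorems for MIX-ALM directly from the instructions of the algorithm and under the original assumptions. The main theorem comes down to the telescoping bound (14) and to the relations (13) and (15) for the limiting function $\Phi^*$, with a brief separate argument for Newton steps. Its two alternatives correspond to the two forms of this function: $\Phi^*$ is a positive multiple of the objective on the feasible set when $\epsilon^*>0$, and it is the constraint violation $\|h\|^2$ when $\epsilon^*=0$.

## References

1. Andreani, R., Birgin, E.G., Martínez, J.M., Schuverdt, M.L.: On augmented Lagrangian methods with general lower-level constraints. SIAM J. Optim. **18**(4), 1286–1309 (2007)
2. Andreani, R., Birgin, E.G., Martínez, J.M., Schuverdt, M.L.: Augmented Lagrangian methods under the constant positive linear dependence constraint qualification. Math. Program. **111**, 5–32 (2008)
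3. Birgin, E.G., Martínez, J.M.: Practical Augmented Lagrangian Methods for Constrained Optimization. SIAM, Philadelphia (2014)
4. Cristofari, A., Di Pillo, G., Liuzzi, G., Lucidi, S.: An augmented Lagrangian method exploiting an active-set strategy and second-order information. J. Optim. Theory Appl. **193**, 300–323 (2022). arXiv:2104.15018
5. Cristofari, A., Di Pillo, G., Liuzzi, G., Lucidi, S.: An augmented Lagrangian-based method using primitive directions for mixed-integer nonlinear problems. J. Optim. Theory Appl. **209**, 38 (2026)
6. De Marchi, A., Jia, X., Kanzow, C., Mehlitz, P.: Constrained composite optimization and augmented Lagrangian methods. Math. Program. **201**, 863–896 (2023). arXiv:2203.05276
7. Geißler, B., Morsi, A., Schewe, L., Schmidt, M.: Penalty alternating direction methods for mixed-integer optimization: a new view on feasibility pumps. SIAM J. Optim. **27**(3), 1611–1636 (2017). arXiv:1707.09891
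8. Liuzzi, G., Lucidi, S., Rinaldi, F.: An algorithmic framework based on primitive directions and nonmonotone line searches for black-box optimization problems with integer variables. Math. Program. Comput. **12**(4), 673–702 (2020)
9. Qi, L., Wei, Z.: On the constant positive linear dependence condition and its application to SQP methods. SIAM J. Optim. **10**(4), 963–981 (2000)
10. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
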